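\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RGO}{\mathrm{RGO}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\deq}{\coloneqq}
\DeclareMathOperator{\law}{law}
\DeclarePairedDelimiter\norm{\lV‌ert}{\rVert}

\title{The optimal complexity of composite log-concave sampling\\ in high dimension}
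\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many oracle calls are needed to sample from $\pi\propto e^{-f-g}$ on $\bR^d$, where $f$ is convex and $\beta$-smooth and $g$ is an arbitrary $\alpha$-strongly convex function, accessed through its restricted Gaussian oracle (RGO). Let $\kappa=\beta/\alpha\ge1$. We give a sampling analogue of Tseng's forward--backward--forward method which reaches Wasserstein error $\eps\sqrt{d/\alpha}$ in $\cO(\kappa/\eps)$ iterations. We then prove that every randomized adaptive algorithm needs $\Omega(\kappa/(\eps\log(1/\eps)))$ RGO calls once $d/\log d\ge\kappa/\eps^3$, even if it knows $f$ completely. Thus, unlike composite optimization, composite sampling in this model cannot be accelerated. The bounds also match, up to logarithmic factors, (1) in KL divergence, (2) without strong convexity, and (3) for every H\"older class between Lipschitz and smooth $f$. In the strongly convex case, one algorithm attains the optimal rate without being told the regularity of $f$.
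\end{abstract}

\section{Introduction}

The complexity of minimizing $f+g$, with $f$ smooth and $g$ convex, is well understood. Given $\nabla f$ and the proximal map of $g$, the proximal gradient method takes $\widetilde\cO(\kappa)$ steps, and its accelerated variants take $\widetilde\cO(\sqrt\kappa)$ steps \cite{BT09,Nes13}. The latter rate is optimal when the dimension is large compared with the number of steps \cite{NY83}. The non-smooth term is therefore free: the answer is the same as for $g=0$.

For sampling from $\pi\propto e^{-f-g}$, the role of the proximal map is played by the restricted Gaussian oracle of \cite{LST21}, which draws from
\[
\RGO_{g,h,y}(x)\propto\exp\Bigl(-g(x)-\frac1{2h}\,\norm{x-y}^2\Bigr)\,.
\]
Liu and Chewi \cite{LC26} constructed a proximal gradient sampler from this oracle. It proposes from $\RGO_{g,h,y-h\nabla f(y)}$, applies a Metropolis filter, and reaches high accuracy in $\widetilde\cO(\kappa\sqrt d)$ calls for every convex $g$. At the time, this equalled the best rate for $g=0$. That case has since improved considerably: the dependence on $\kappa$ can be $\sqrt\kappa$ from a warm start \cite{CCLZ26}, and the dependence on $d$ can be subpolynomial \cite{Ope26,GYH+26}. This raises the question:
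\begin{center}
\emph{What is the optimal algorithm for composite log-concave sampling,\\ and is the non-smooth term still free?}
\end{center}
We answer it in the regime used in optimization, where the relative accuracy is prescribed and the dimension may be large. An $\alpha$-strongly log-concave distribution has root mean square distance at most $\sqrt{d/\alpha}$ from its mode. As in \cite{SL19}, we therefore ask for
\begin{equation}\label{eq:goal}
W_2(\hat\pi,\pi)\le\eps\sqrt{d/\alpha}\,,\qquad\text{or correspondingly}\qquad \KL(\hat\pi\|\pi)\le\eps^2d\,.
\end{equation}

\subsection{Contributions}

\paragraph{An algorithm}
We keep the proposal of \cite{LC26} and replace the Metropolis filter by a second gradient step:
\[
y\sim\cN(z,hI_d)\,,\qquad x\sim\RGO_{g,h,y-h\nabla f(y)}\,,\qquad z^+=x-h\,(\nabla f(x)-\nabla f(y))\,.
\]
The last step is the correction in Tseng's splitting method \cite{Tse00}. It makes the local errors accumulate in squares, so the Wasserstein bias is of order $h$ rather than $\sqrt h$. This needs no regularity of $g$ and no third derivatives of $f$. The resulting complexity is $\cO(\kappa/\eps)$.

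\paragraph{A matching lower bound}
No algorithm improves on this by more than a factor $\log(1/\eps)$ in high dimension. The algorithm may choose step sizes and centers adaptively, may compute without limit, and may know $f$. The difficulty is that a single RGO call with a large step size samples almost exactly from $e^{-g}$. We hide part of $g$ in a region that carries most of the mass of $\pi$, but has little mass under every RGO with a large step size. Small step sizes can reach this region, but they reveal little.

\paragraph{Extensions and adaptivity}
Both bounds extend to H\"older gradients and to weakly log-concave targets. The correction $x-z^+$ is observable, and we use it to select the step size automatically. Adaptive step sizes were proposed as a future direction in \cite{LC26}.

\begin{table}[htbp]
\centering\small
\caption{Composite sampling with smooth $f$, at relative accuracy $\eps$.}
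\begin{tabular}{@{}llll@{}}
\toprule
Reference & Access to $g$ & Assumption on convex $g$ & Oracle calls\\
\midrule
\cite{DMM19,SR20} & proximal map & bounds on subgradients & order $\eps^{-2}$, depending on $g$\\
\cite{LST21} & RGO & none & $\widetilde\cO(\kappa d)$, high accuracy\\
\cite{LC26} & RGO & none & $\widetilde\cO(\kappa\sqrt d)$, high accuracy\\
Theorem~\ref{thm:upper} & RGO & none & $\cO(\kappa/\eps)$\\
Theorem~\ref{thm:lower} & RGO & none & $\Omega(\kappa/(\eps\log(1/\eps)))$ for large $d$\\
\bottomrule
\end{tabular}
\end{table}

Our bounds do not meet at $\eps\asymp d^{-1/2}$. In particular, we do not decide whether $\kappa\sqrt d$ is optimal for constant total variation error.

\subsection{Other related works}

\paragraph{Composite sampling}
The proximal Langevin methods of \cite{DMM19,SR20} use a deterministic proximal map, and their guarantees involve a Lipschitz constant or a subgradient moment of $g$. The samplers of \cite{MFWB22,LST21,FYC23,LC26} are polylogarithmic in the accuracy but polynomial in $d$. Our analysis compares with the ideal proximal sampler \cite{LST21,CCSW22}, and passes from $W_2$ to $\KL$ by the shifted composition technique of \cite{AC24}. Our adaptive result is in the spirit of universal gradient methods \cite{Nes15}.

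For $g=0$, the randomized midpoint method already needs only $\widetilde\cO(\kappa^{7/6}\eps^{-1/3}+\kappa\eps^{-2/3})$ gradients \cite{SL19}. We claim no new rate in that case. Rather, our lower bound shows that the composite problem is polynomially harder.

\paragraph{Lower bounds}
For smooth strongly log-concave targets, lower bounds come from Gaussians \cite{CdDL+24} and from the construction of Zhou and Suzuki \cite{ZS26}, who prove an $\exp(\Omega(\log^{1/3}d))$ bound. They also hide information behind gates opened by oscillatory statistics. Their statistics are unknown and their gates are smooth, whereas we use one known statistic and a convex gate. The hidden sign vector and the mutual information argument are standard for stochastic oracles \cite{RR11,ABRW12}; see \cite{CBL22} for sampling with stochastic gradients.

\section{Preliminaries}

\subsection{Setting}

Throughout, $f:\bR^d\to\bR$ is convex and continuously differentiable, and for some $s\in[0,1]$ and $\beta>0$,
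\begin{equation}\label{eq:holder}
\norm{\nabla f(x)-\nabla f(x')}\le\beta\,\norm{x-x'}^s\qquad\text{for all }x\ne x'\,.
\end{equation}
The case $s=1$ is $\beta$-smoothness. An $L$-Lipschitz $f$ satisfies \eqref{eq:holder} with $s=0$ and $\beta=2L$. The function $g:\bR^d\to\bR\cup\{\infty\}$ is closed and $\alpha$-convex with $\alpha\ge0$, meaning that $g-\frac\alpha2\norm\cdot^2$ is convex. We assume that $0<\int e^{-f-g}<\infty$.

We consider two problems, for $\eps\in(0,\frac12]$.
\begin{itemize}
\item \textbf{Strongly log-concave.} Here $\alpha>0$ and $x_*=\arg\min(f+g)$ is given. The goal is either guarantee in \eqref{eq:goal}.
\item \textbf{Log-concave.} We are given samples from a law $\rho_0$ with $W_2(\rho_0,\pi)\le R$. The goal is the KL guarantee in \eqref{eq:goal}.
\end{itemize}
Define
\begin{equation}\label{eq:Nstar}
h_\star\deq\Bigl(\frac{\eps^2d^{1-s}}{\beta^2}\Bigr)^{1/(1+s)}\,,\qquad
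N_\star\deq\begin{cases}1/(\alpha h_\star)\,,&\text{strongly log-concave},\\ R^2/(\eps^2d\,h_\star)\,,&\text{log-concave}.\end{cases}
\end{equation}
The symbols $\lesssim$, $\asymp$ and $\cO$ hide universal constants. In our own bounds, $\widetilde\cO$ also hides powers of $\log((2+N_\star)/\eps)$.

\subsection{Standard inequalities}

\begin{lemma}[\cite{OV00,BL00,Che26}]\label{lem:standard}
Let $\rho\propto e^{-V}$, where $V:\bR^d\to\bR\cup\{\infty\}$ is closed and $\lambda$-convex with $\lambda>0$, and let $X\sim\rho$.
\begin{enumerate}
\item (Talagrand's inequality) $\frac\lambda2\,W_2^2(\rho',\rho)\le\KL(\rho'\|\rho)$ for every probability measure $\rho'$.
\item $\bE\exp\langle a,X-\bE X\rangle\le\exp(\norm a^2/(2\lambda))$ for every $a\in\bR^d$.
\item $\bE\norm{X-\arg\min V}^2\le d/\lambda$.
\end{enumerate}
\end{lemma}

We also use the Donsker--Varadhan inequality,
\begin{equation}\label{eq:DV}
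\bE_{\rho'}\phi\le\KL(\rho'\|\rho)+\log\bE_\rho e^\phi\,.
\end{equation}

\subsection{Proximal sampler}

For a step size $h>0$, write
\[
\nu_y\deq\RGO_{f+g,h,y}\,,\qquad\mu_y\deq\RGO_{g,h,y-h\nabla f(y)}\,.
\]
Both measures are $(h^{-1}+\alpha)$-strongly log-concave. The ideal proximal sampler alternates $\bar y_k\sim\cN(\bar x_k,hI_d)$ and $\bar x_{k+1}\sim\nu_{\bar y_k}$. It is a Gibbs sampler. Hence, if $\bar x_0\sim\pi$, then $\bar x_k\sim\pi$ and $\bar x_{k+1}-\bar y_k\sim\cN(0,hI_d)$ for every $k$.

\section{Main results}

\begin{algorithm}[ht]
\caption{\textsc{ForwardBackwardForward}$(z_0,h,K)$}\label{alg:fbf}
\begin{algorithmic}
\For{$k=0$ to $K-1$}
\State Draw $\xi_k\sim\cN(0,I_d)$ and set $y_k\gets z_k+\sqrt h\,\xi_k$.
\State Draw $x_{k+1}\sim\RGO_{g,h,y_k-h\nabla f(y_k)}$.
\State Set $\zeta_k\gets h\,(\nabla f(x_{k+1})-\nabla f(y_k))$ and $z_{k+1}\gets x_{k+1}-\zeta_k$.
\EndFor
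\State \textbf{Return} $z_K$ for the $W_2$ guarantee, or $x_K$ for the KL guarantee.
\end{algorithmic}
\end{algorithm}

An iteration uses one RGO call and two gradients. It uses no function values.

\begin{theorem}[Upper bound]\label{thm:upper}
With suitable piecewise constant step sizes, Algorithm~\ref{alg:fbf} has the following guarantees.
\begin{enumerate}
\item In the strongly log-concave problem, it achieves $W_2(\hat\pi,\pi)\le\eps\sqrt{d/\alpha}$ in $\cO(N_\star+\log(1/\eps))$ iterations.
\item In both problems, it achieves $\KL(\hat\pi\|\pi)\le\eps^2d$ in $\widetilde\cO(1+N_\star)$ iterations.
\end{enumerate}
\end{theorem}

For the lower bound, an algorithm is any randomized procedure that receives the parameters, the initialization, and a complete description of $f$. It learns about $g$ by choosing $h>0$ and $y\in\bR^d$ adaptively and receiving a fresh draw from $\RGO_{g,h,y}$.

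\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c>0$ such that the following holds for all $s\in[0,1]$ and $2/\sqrt d\le\eps\le c$. If an algorithm solves one of the two problems on every instance with the given parameters, using at most $N$ RGO calls in expectation, then
\[
1+N\ge c\,\min\Bigl\{\frac{N_\star}{\log^{(3-s)/(1+s)}(1/\eps)},\ \frac{\eps^2d}{\log d}\Bigr\}\,.
\]
\end{theorem}

Taking $s=1$ in the two theorems gives our main conclusion.

\begin{cor}
Let $s=1$, $\kappa=\beta/\alpha\ge1$, let $\eps$ be smaller than a universal constant, and let $d/\log d\ge\kappa/\eps^3$. The optimal number $N$ of RGO calls for achieving $W_2(\hat\pi,\pi)\le\eps\sqrt{d/\alpha}$ satisfies
\[
\frac{\kappa}{\eps\log(1/\eps)}\lesssim N\lesssim\frac\kappa\eps\,.
\]
\end{cor}

More generally, whenever $1\le N_\star\le\eps^2d/\log d$, the optimal complexity is $N_\star$ up to logarithmic factors and an additive constant. At the two ends of the H\"older scale, this reads
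\[
\begin{array}{lcc}
&\text{strongly log-concave}&\text{log-concave}\\[0.3em]
f\text{ is }\beta\text{-smooth}&\dfrac{\beta}{\alpha\eps}&\dfrac{\beta R^2}{d\,\eps^3}\\[1em]
f\text{ is }L\text{-Lipschitz}&\dfrac{L^2}{\alpha d\,\eps^2}&\dfrac{L^2R^2}{d^2\eps^4}
\end{array}
\]

\begin{remark}
We comment on the scope of these results.
\begin{itemize}
\item Putting the strong convexity in $g$ loses nothing in Theorem~\ref{thm:upper}. Suppose, as in \cite{LC26}, that $f$ is $\beta$-smooth and $\alpha_f$-convex with $|\alpha_f|\le\beta$. Move $\frac{\alpha_f}2\norm\cdot^2$ from $f$ to $g$. The new $f$ is convex and $2\beta$-smooth. For $h<1/\beta$, which covers our step sizes, the new RGO is the old one with a rescaled step size and center.
\item The upper bound holds in every dimension. By Pinsker's inequality, it gives total variation error $\tau$ in $\widetilde\cO(\kappa\sqrt d/\tau)$ iterations when $s=1$ and $\kappa\ge1$.
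\item Since $f$ is known in Theorem~\ref{thm:lower}, the bound also applies to methods that use higher derivatives of $f$ or an RGO for $f$.
\end{itemize}
\end{remark}

\paragraph{Adaptive step sizes}
The next algorithm halves the step size until the observed corrections are small. It does not use $\beta$ or $s$.

\begin{algorithm}[ht]
\caption{\textsc{AdaptiveSampler}$(x_*,\alpha,\eps)$}\label{alg:adaptive}
\begin{algorithmic}
\For{$j=1,2,\dots$}
\State Set $h_j\gets2^{-j-1}/\alpha$, \ $K_j\gets\lceil2^{j+2}\log(j^2/\eps^2)\rceil$, \ $B_j\gets\eps^2d/(\alpha j^2)$.
\State Run \textsc{ForwardBackwardForward}$(x_*,h_j,K_j)$ with fresh randomness.
\If{$\sum_{k<K_j}\norm{\zeta_k}^2\le B_j$} \textbf{return} $z_{K_j}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Adaptivity]\label{thm:adaptive}
Let $\alpha>0$, and define $N_\star$ using any pair $(\beta,s)$ for which \eqref{eq:holder} holds. Algorithm~\ref{alg:adaptive} makes $\widetilde\cO(1+N_\star)$ oracle calls in expectation, and its output satisfies
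\[
\alpha W_2^2(\hat\pi,\pi)\lesssim\eps^2d+\log\frac{2+N_\star}\eps\,.
\]
\end{theorem}

In the range $1\le N_\star\le\eps^2d/\log d$, the logarithmic term is $\cO(\eps^2d)$.

\section{Analysis of the forward--backward--forward sampler}

For a step size $h$, set
\[
\eta\deq\beta^2h^{1+s}d^{s-1}=\eps^2\,(h/h_\star)^{1+s}\,.
\]

\subsection{One step}

\begin{lemma}\label{lem:onestep}
Fix $y,\bar y\in\bR^d$, and let $(x,\bar x)$ be the optimal $W_2$ coupling of $\mu_y$ and $\nu_{\bar y}$. Put
\[
e\deq y-\bar y\,,\qquad D\deq x-\bar x\,,\qquad\zeta\deq h\,(\nabla f(x)-\nabla f(y))\,,\qquad z\deq x-\zeta\,.
\]
Then
\begin{align}
(1+\alpha h)\,\bE\norm D^2&\le\bE\langle e+\zeta,D\rangle\,,\label{eq:mono}\\
\KL(\mu_y\|\nu_{\bar y})&\le\frac1{2h}\,\bE\norm{e+\zeta}^2\,,\label{eq:localKL}\\
\norm\zeta^2&\le\eta\,\bigl(hd+2\,\norm{\bar x-\bar y}^2+2\,\norm{D-e}^2\bigr)\,.\label{eq:residual}
\end{align}
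If $\eta\le1/4$, then also
\begin{equation}\label{eq:onestep}
\bE\norm{z-\bar x}^2\le\norm e^2-\frac12\,\bE\norm{D-e}^2-2\alpha h\,\bE\norm D^2+\eta\,\bigl(hd+2\,\bE\norm{\bar x-\bar y}^2\bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
Up to an additive constant, $\log(\mathrm d\mu_y/\mathrm d\nu_{\bar y})$ equals
\[
U(x)\deq f(x)-\langle\nabla f(y),x\rangle+\langle e,x\rangle/h\,.
\]
The function $g$ has cancelled. Moreover, $U$ is convex and grows at most quadratically, so it is integrable under both measures. Therefore
\begin{equation}\label{eq:symKL}
\KL(\mu_y\|\nu_{\bar y})+\KL(\nu_{\bar y}\|\mu_y)=\bE[U(x)-U(\bar x)]\le\bE\langle\nabla U(x),D\rangle=\frac1h\,\bE\langle e+\zeta,D\rangle\,.
\end{equation}
By Talagrand's inequality, each divergence is at least $\frac12(h^{-1}+\alpha)\,\bE\norm D^2$. Using this for both gives \eqref{eq:mono}. Using it only for the second, together with $\langle a,D\rangle-\frac12\norm D^2\le\frac12\norm a^2$, gives \eqref{eq:localKL}.

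Next, $t^s\le1+t$ for $t\ge0$. Taking $t=\norm{x-y}^2/(hd)$ yields
\[
\norm\zeta^2\le h^2\beta^2\,\norm{x-y}^{2s}\le\eta\,(hd+\norm{x-y}^2)\,.
\]
Since $x-y=(\bar x-\bar y)+(D-e)$, this proves \eqref{eq:residual}.

Finally, expand $z-\bar x=D-\zeta$ and use \eqref{eq:mono} to bound $\bE\langle\zeta,D\rangle$ from below:
\begin{align*}
\bE\norm{D-\zeta}^2&\le-(1+2\alpha h)\,\bE\norm D^2+2\,\bE\langle e,D\rangle+\bE\norm\zeta^2\\
&=\norm e^2-\bE\norm{D-e}^2-2\alpha h\,\bE\norm D^2+\bE\norm\zeta^2\,.
\end{align*}
Substituting \eqref{eq:residual} proves \eqref{eq:onestep}.
\end{proof}

The last display has no term linear in $\zeta$. Removing that term is the purpose of the second gradient step.

\subsection{Wasserstein error}

Write $W_0\deq W_2(\law(z_0),\pi)$, and assume that it is finite.

\begin{prop}\label{prop:W2}
If $\eta\le1/4$ and $0<\alpha h\le1/4$, then
\begin{align}
W_2^2(\law(z_K),\pi)&\le e^{-\alpha hK}\,W_0^2+3\eta d/\alpha\,,\label{eq:W2}\\
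\textstyle\sum_{k<K}\bE\norm{\zeta_k}^2&\le4\eta W_0^2+6\eta hdK\,.\label{eq:sumres}
\end{align}
\end{prop}

\begin{proof}
Couple $z_0$ optimally with $\bar x_0\sim\pi$. At step $k$, set $\bar y_k=\bar x_k+\sqrt h\,\xi_k$ and draw $(x_{k+1},\bar x_{k+1})$ as in Lemma~\ref{lem:onestep}. The barred process is the stationary proximal sampler, so $\bE\norm{\bar x_{k+1}-\bar y_k}^2=hd$. Let $D_k,e_k$ be the quantities of that lemma at step $k$. Then $e_k=z_k-\bar x_k$. With $a_k\deq\bE\norm{z_k-\bar x_k}^2$, \eqref{eq:onestep} gives
\begin{equation}\label{eq:rec}
a_{k+1}\le a_k-\frac12\,\bE\norm{D_k-e_k}^2-2\alpha h\,\bE\norm{D_k}^2+3\eta hd\,.
\end{equation}
Minimizing over $D$ shows that
\[
\frac12\,\norm{D-e}^2+2\alpha h\,\norm D^2\ge\frac{2\alpha h}{1+4\alpha h}\,\norm e^2\ge\alpha h\,\norm e^2\,.
\]
Thus $a_{k+1}\le(1-\alpha h)\,a_k+3\eta hd$, which implies \eqref{eq:W2}.

Summing \eqref{eq:rec} gives $\sum_{k<K}\bE\norm{D_k-e_k}^2\le2W_0^2+6\eta hdK$. By \eqref{eq:residual}, we also have $\bE\norm{\zeta_k}^2\le3\eta hd+2\eta\,\bE\norm{D_k-e_k}^2$. Together with $\eta\le1/4$, these imply \eqref{eq:sumres}.
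\end{proof}

\subsection{KL error}

\begin{prop}\label{prop:KL}
Let $\alpha\ge0$, $K\ge1$, and $\ell\deq1+\log K$. If $\eta\ell\le1/16$, then
\[
\KL(\law(x_K)\|\pi)\le\frac{2W_0^2}{hK}+20\,\eta d\ell\,.
\]
\end{prop}

\begin{proof}
Following \cite{AC24}, we steer the comparison process towards the algorithm. Start with the same coupling of $z_0$ and $\bar x_0$. Let $n_k\deq K-k$ and $w_k\deq z_k-\bar x_k$, and now set
\[
\bar y_k\deq\bar x_k+w_k/n_k+\sqrt h\,\xi_k\,.
\]
Draw $(x_{k+1},\bar x_{k+1})$ as in Lemma~\ref{lem:onestep}. Then $e_k=(n_{k+1}/n_k)\,w_k$. In particular, $y_{K-1}=\bar y_{K-1}$.

Put $a_k\deq\bE\norm{w_k}^2$ and $A_k\deq\sum_{i\le k}a_i/(2hn_i^2)$. Given the joint past, the barred process differs from the proximal sampler only through the shift $w_k/n_k$ of a Gaussian mean. By the chain rule and convexity of KL, the law of its path up to $\bar x_{k+1}$ has divergence at most $A_k$ from the stationary path law. Apply \eqref{eq:DV} to $\norm{\bar x_{k+1}-\bar y_k}^2/(4h)$, whose exponential has stationary mean $2^{d/2}$. This gives
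\[
\bE\norm{\bar x_{k+1}-\bar y_k}^2\le h\,(4A_k+2d)\,.
\]
Together with \eqref{eq:onestep}, this shows inductively that all $a_k$ and $A_k$ are finite.

Let $A\deq A_{K-1}$ and $q\deq\eta h\,(5d+8A)$. By \eqref{eq:onestep}, $a_{k+1}\le(n_{k+1}/n_k)^2a_k+q$. Hence, for $k<K$,
\[
\frac{a_k}{n_k^2}\le\frac{W_0^2}{K^2}+q\sum_{n\ge n_k}\frac1{n^2}\le\frac{W_0^2}{K^2}+\frac{2q}{n_k}\,.
\]
Summing over $k$ yields $A\le W_0^2/(2hK)+\eta\ell\,(5d+8A)$. Since $8\eta\ell\le1/2$,
\[
A\le\frac{W_0^2}{hK}+10\,\eta d\ell\,.
\]

At the last step, $e_{K-1}=0$, so \eqref{eq:mono} gives $\bE\norm{D_{K-1}}^2\le\bE\norm{\zeta_{K-1}}^2$. Then \eqref{eq:residual} gives $\bE\norm{\zeta_{K-1}}^2\le2q$. By the chain rule, data processing and \eqref{eq:localKL},
\begin{align*}
\KL(\law(x_K)\|\pi)&\le\KL\bigl(\law(y_{K-1})\,\|\,\pi*\cN(0,hI_d)\bigr)+\bE\,\KL(\mu_{y_{K-1}}\|\nu_{y_{K-1}})\\
&\le A+\frac qh\le\frac32\,A+5\eta d\,.
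\end{align*}
Inserting the bound on $A$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For the first statement, start at $x_*$, so that $W_0^2\le d/\alpha$. For $j=1,\dots,\lceil\log_2(1/\eps)\rceil$, choose the largest $h$ with $\alpha h\le1/4$ and $\eta\le4^{-j}/6$, and run $\lceil(\log8)/(\alpha h)\rceil$ iterations. By \eqref{eq:W2} and induction, the squared error after stage $j$ is at most $4^{-j}d/\alpha$. Stage $j$ takes $\cO(1+N_\star\,(2^j\eps)^{2/(1+s)})$ iterations. These sum to $\cO(N_\star+\log(1/\eps))$.

For the second statement, suppose that $W_0\le R$. For each $K$, choose $h$ so that $\eta=\eps^2/(40\,(1+\log K))$. Take the least $K$ for which $hK\ge4R^2/(\eps^2d)$. Proposition~\ref{prop:KL} gives divergence at most $\eps^2d$. Since $h\ge h_\star/(40\,(1+\log K))$, we have $K=\widetilde\cO(1+R^2/(\eps^2d\,h_\star))$. In the strongly log-concave problem, apply this after the first statement, with $R^2=\eps^2d/\alpha$. \qed

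\section{Proof of the lower bound}

\subsection{The hard instances}

We first treat the strongly log-concave problem. Set
\[
m\deq\lceil128\,\eps^2d\rceil\,,\qquad n\deq d-m\,,\qquad b\deq\sqrt{32m/n}\,,\qquad\Lambda\deq8\log(1/b)\,.
\]
Then $m\ge512$. If the constant $c$ is small enough, then $n\ge d/2$, $b\asymp\eps$, $b\le1/32$, $2b\Lambda\le1$, and $\Lambda\asymp\log(1/\eps)$. Define a length $\delta$ by
\begin{equation}\label{eq:delta}
\delta^{1+s}\deq\frac{8b\,(\Lambda\sqrt d)^{1-s}}\beta\,,\qquad\text{so that}\qquad\Lambda\delta^2\asymp h_\star\log^{(3-s)/(1+s)}(1/\eps)\,.
\end{equation}
We may assume that $2\alpha\Lambda\delta^2\le1$. Otherwise the first term in Theorem~\ref{thm:lower} is bounded by a universal constant, and the theorem is trivial.

Write points of $\bR^d$ as $x=(\delta u,\,v/\sqrt\alpha)$, with $u\in\bR^n$ and $v\in\bR^m$. Let $\psi$ be the convex $C^1$ function equal to $\cos t-1+t^2/2$ on $[-\Lambda,\Lambda]$ and affine on each side of this interval. For $\theta\in\{\pm1\}^m$, define
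\begin{align*}
f(x)&\deq2b\sum_{i=1}^n\psi(u_i)\,,&
g_0(x)&\deq\frac{\norm u^2}{2\Lambda}+\frac{\norm v^2}2+\iota_{[-1,1]^m}(v)\,,\\
H(u)&\deq-b\sum_{i=1}^n\cos u_i\,,&
S_\theta(x)&\deq H(u)-\langle\theta,v\rangle-4m\,,
\end{align*}
where $\iota$ denotes the convex indicator. The instances are
\[
g_\theta\deq g_0+(S_\theta)_+\,,\qquad\pi_\theta\propto e^{-f-g_\theta}\,.
\]
The unknown vector $\theta$ affects $g_\theta$ only where $S_\theta>0$. We will use two facts repeatedly. First, $|\langle\theta,v\rangle|\le m$ on the domain of $g_0$. Second, under any product law for $u$,
\begin{equation}\label{eq:var}
\operatorname{var}H\le nb^2=32m\,.
\end{equation}

\begin{lemma}\label{lem:admissible}
The function $f$ is convex and satisfies \eqref{eq:holder}. Each $g_\theta$ is $\alpha$-convex, and $f+g_\theta$ is minimized at the origin.
\end{lemma}

\begin{proof}
The derivative $\psi'$ is $2$-Lipschitz and bounded by $2\Lambda$. Hence
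\[
\norm{\nabla f(x)-\nabla f(x')}\le\min\Bigl\{\frac{4b}{\delta^2}\,\norm{x-x'},\ \frac{8b\Lambda\sqrt d}\delta\Bigr\}\le\beta\,\norm{x-x'}^s\,,
\]
by taking a weighted geometric mean. For $s=0$, we also have $\norm{\nabla f}\le\beta/2$.

The function $(S_\theta)_++\frac b2\norm u^2$ is a maximum of two convex functions. Subtracting it from $g_\theta$ leaves an indicator and a quadratic. In the original coordinates, this quadratic has curvatures $(\Lambda^{-1}-b)/\delta^2\ge\alpha$ and $\alpha$. Finally, $f$ and $g_\theta$ are non-negative and vanish at the origin.
\end{proof}

\subsection{The target is correlated with \texorpdfstring{$\theta$}{theta}}

Consider the product measure $P_\theta\propto e^{-f-g_0-S_\theta}$. Under $P_\theta$, each $u_i$ has density
\[
p(t)\propto\exp\Bigl(-\frac{t^2}{2\Lambda}-2b\,\psi(t)+b\cos t\Bigr)\,,
\]
and $v_i$ has the law $\cN(\theta_i,1)$ conditioned on $[-1,1]$.

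\begin{lemma}\label{lem:target}
We have $\mathrm d\pi_\theta/\mathrm dP_\theta\le1/0.99$ and $\bE_{\pi_\theta}\langle\theta,v\rangle\ge m/4$.
\end{lemma}

\begin{proof}
We first show that $\bE_p[-\cos t]\ge b/4$. Let $\gamma$ be the density of $\cN(0,\sigma^2)$, where $\sigma^{-2}=\Lambda^{-1}+2b$. Then $\Lambda/2\le\sigma^2\le\Lambda$. It follows that $\bE_\gamma\cos t=e^{-\sigma^2/2}\le b^2$ and $\bE_\gamma\cos^2t\ge1/2$. Since $|e^{-r}-1+r|\le r^2$ for $|r|\le1$,
\[
\int(-\cos t)\,e^{-b\cos t}\,\gamma(t)\,\mathrm dt\ge\frac b2-2b^2\,.
\]
Let $p_*$ be the multiple of $p$ that agrees with $\gamma e^{-b\cos}$ on $[-\Lambda,\Lambda]$. Because $\psi\ge0$, both functions are bounded by twice the density of $\cN(0,\Lambda)$. Their $L^1$ distance is therefore at most $4e^{-\Lambda/2}=4b^4$. Thus
\[
\bE_p[-\cos t]\ge\frac{b/2-2b^2-4b^4}{e^b+4b^4}\ge\frac b4\,.
\]

Consequently $\bE_{P_\theta}H\ge nb^2/4=8m$. By \eqref{eq:var} and Chebyshev's inequality,
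\[
P_\theta(S_\theta<0)\le P_\theta(H<5m)\le\frac{32m}{9m^2}\le0.01\,.
\]
Since $\pi_\theta\propto e^{\min\{S_\theta,0\}}P_\theta$, the density bound follows.

The mean of $\cN(1,1)$ conditioned on $[-1,1]$ is $1-(1-e^{-2})/\int_0^2e^{-t^2/2}\,\mathrm dt>0.27$. By the density bound, $P_\theta$ is a mixture of $\pi_\theta$, with weight $0.99$, and another law on the domain of $g_0$. Hence $0.27m\le0.99\,\bE_{\pi_\theta}\langle\theta,v\rangle+0.01m$, which proves the second claim.
\end{proof}

\subsection{One oracle call reveals little}

\begin{lemma}\label{lem:info}
For every $h>0$ and $y\in\bR^d$, there is a law $\bar Q_{h,y}$ such that, for all $\theta$,
\[
\KL(\RGO_{g_\theta,h,y}\,\|\,\bar Q_{h,y})\le6+\log(2m+1)+4\alpha\Lambda\delta^2m\,.
\]
\end{lemma}

\begin{proof}
Write $Q\deq\RGO_{g_0,h,y}$ and $Q^\theta\deq\RGO_{g_\theta,h,y}\propto e^{-(S_\theta)_+}Q$. The law $Q$ is a product measure. Each $u_i$ is Gaussian with variance $(\Lambda^{-1}+\delta^2/h)^{-1}$, and the law of $v$ is $(\alpha h)^{-1}$-strongly log-concave.

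\emph{Large steps: $h\ge\Lambda\delta^2$.} The variance of $u_i$ is at least $\Lambda/2$. Hence $|\bE_Q\cos u_i|\le e^{-\Lambda/4}=b^2$, whatever the center $y$ is. It follows that $\bE_QH\le nb^3\le m$. By \eqref{eq:var},
\[
Q(S_\theta>0)\le Q(H>3m)\le8/m\le1/2\,.
\]
Thus $\mathrm dQ^\theta/\mathrm dQ\le2$, and we take $\bar Q_{h,y}=Q$.

\emph{Small steps: $h<\Lambda\delta^2$.} For integers $-m\le j\le m$, let
\[
Q_j\propto\exp\bigl(-(H(u)-j-4m)_+\bigr)\,Q\,,\qquad\bar Q_{h,y}\deq\frac1{2m+1}\sum_{j=-m}^mQ_j\,.
\]
The law of $v$ is the same under every $Q_j$ as under $Q$. Let $\bar v$ be its mean.

Given $\theta$, choose $j=\lfloor\langle\theta,\bar v\rangle\rfloor$ and put $Z\deq\langle\theta,v-\bar v\rangle$. The positive part is $1$-Lipschitz, so $Q^\theta\propto e^TQ_j$ for a function $T$ with $|T|\le1+|Z|$. By Lemma~\ref{lem:standard}, $\bE_{Q_j}e^{2|Z|}\le2e^{2\alpha hm}$. Bounding KL by the R\'enyi divergence of order two, and then using Jensen's inequality,
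\[
\KL(Q^\theta\|Q_j)\le\log\bE_{Q_j}e^{2T}-2\log\bE_{Q_j}e^T\le2\log\bE_{Q_j}e^{2|T|}\le6+4\alpha hm\,.
\]
Since $\bar Q_{h,y}\ge Q_j/(2m+1)$, replacing $Q_j$ by $\bar Q_{h,y}$ adds at most $\log(2m+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Draw $\theta$ uniformly from $\{\pm1\}^m$ and run the algorithm on $(f,g_\theta)$. Neither $f$ nor $x_*=0$ depends on $\theta$. Let $I$ be the mutual information between $\theta$ and the output.

Condition on the algorithm's internal randomness and on all earlier answers. This determines whether another call is made, and with which $(h,y)$. The conditional information in the answer is at most its average KL divergence from any law that does not depend on $\theta$. By the chain rule, data processing and Lemma~\ref{lem:info},
\begin{equation}\label{eq:Iupper}
I\le N\,\bigl(6+\log(2m+1)+4\alpha\Lambda\delta^2m\bigr)\,.
\end{equation}

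Let $\hat v$ be the $v$-part of the output, projected onto $[-1,1]^m$. Either guarantee in \eqref{eq:goal} implies $\alpha W_2^2(\hat\pi,\pi_\theta)\le2\eps^2d\le m/64$; in the KL case, this is Talagrand's inequality. Projection is non-expansive, so Lemma~\ref{lem:target} gives
\[
\bE\langle\theta,\hat v\rangle\ge\frac m4-\sqrt m\cdot\frac{\sqrt m}8=\frac m8\,.
\]
If $\theta$ and $\hat v$ were independent, we would have $\bE\exp(\langle\theta,\hat v\rangle/8)\le e^{m/128}$. Hence \eqref{eq:DV} gives $I\ge m/64-m/128=m/128$. Comparing with \eqref{eq:Iupper},
\[
N\gtrsim\min\Bigl\{\frac1{\alpha\Lambda\delta^2},\ \frac m{\log m}\Bigr\}\,.
\]
By \eqref{eq:delta}, this is the claimed bound for the strongly log-concave problem.

For the log-concave problem, use the same instances with $\alpha\deq4m/R^2$. Let $\rho_0$ be the law under which $u\sim p^{\otimes n}$ and $v=0$. It does not depend on $\theta$, and $W_2(\rho_0,P_\theta)\le\sqrt{m/\alpha}$. The measure $P_\theta$ is $\alpha$-strongly log-concave, by the computation in Lemma~\ref{lem:admissible}. Lemma~\ref{lem:target} and Talagrand's inequality then give $W_2^2(\pi_\theta,P_\theta)\le2\log(1/0.99)/\alpha\le m/\alpha$. Thus $W_2(\rho_0,\pi_\theta)\le R$. The preceding argument applies, and $1/(\alpha h_\star)\asymp R^2/(\eps^2d\,h_\star)$. \qed

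\section{Proof of the adaptive guarantee}

Let $J$ be the index of the accepted run in Algorithm~\ref{alg:adaptive}. We first bound $J$, and then control the bias caused by selecting a run according to its own trajectory.

\paragraph{Cost}
Run $j$ has $\eta_j=\eps^2\,(2^{-j-1}N_\star)^{1+s}$ and $\alpha h_jK_j\lesssim\log(j/\eps)$. If $\eta_j\le1/4$, then \eqref{eq:sumres} and Markov's inequality show that it is rejected with probability
\[
\cO\bigl((2^{-j-1}N_\star)^{1+s}\,j^2\log(j/\eps)\bigr)\,.
\]
Hence there is $j_0\ge1$ with $2^{j_0}=\widetilde\cO(1+N_\star)$ such that every run $j\ge j_0$ is rejected with probability at most $1/8$. The runs are independent and $K_j\lesssim2^j\log(j/\eps)$. The expected cost is therefore $\widetilde\cO(1+N_\star)$, and
\begin{equation}\label{eq:EJ}
\bE J\le j_0+1\lesssim\log\frac{2+N_\star}\eps\,.
\end{equation}

\paragraph{A conditioned step}
In the setting of Lemma~\ref{lem:onestep}, write $\mu=\mu_y$ and $\nu=\nu_{\bar y}$, and assume $0<\alpha h\le1/4$. Let $G$ be a set with $\mu(G)=e^{-r}>0$. Now let $(x,\bar x)$ be the optimal coupling of $\mu_G\deq\mu(\cdot\mid G)$ and $\nu$. As in \eqref{eq:symKL},
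\[
\KL(\mu_G\|\nu)+\KL(\nu\|\mu)\le r+h^{-1}\,\bE\langle e+\zeta,D\rangle\,.
\]
Put $\lambda\deq h^{-1}+\alpha$ and $t\deq\alpha/\lambda$. Talagrand's inequality gives $W_2^2(\mu_G,\mu)\le2r/\lambda$. By the triangle inequality and Young's inequality,
\[
W_2^2(\mu,\nu)\ge(1-t)\,\bE\norm D^2-\frac{1-t}t\cdot\frac{2r}\lambda\,.
\]
Applying Talagrand's inequality to the two divergences, we obtain
\[
(1+\alpha h/2)\,\bE\norm D^2\le\bE\langle e+\zeta,D\rangle+(1+\alpha h)\,r/\alpha\,.
\]
Expand $\norm{D-\zeta}^2$ as before, and use $2\langle e,D\rangle-(1+\alpha h)\norm D^2\le\norm e^2/(1+\alpha h)$. This yields
\begin{equation}\label{eq:conditioned}
\bE\norm{z-\bar x}^2\le\frac{\norm e^2}{1+\alpha h}+\bE\norm\zeta^2+\frac{3r}\alpha\,.
\end{equation}

\paragraph{One run}
In run $j$, let $E_k$ be the event that $\sum_{i<k}\norm{\zeta_i}^2\le B_j$. We couple the run with a proximal sampler started at $\bar x_0\sim\pi$, using the same Gaussian increments.

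On $E_k$, let $G$ be the set of values of $x_{k+1}$ for which $E_{k+1}$ holds. With probability $\mu_{y_k}(G)$, draw $(x_{k+1},\bar x_{k+1})$ from the coupling in \eqref{eq:conditioned}. Otherwise, draw $x_{k+1}$ from $\mu_{y_k}(\cdot\mid G^{\mathsf c})$ and draw $\bar x_{k+1}\sim\nu_{\bar y_k}$ independently. Off $E_k$, use the independent coupling. In all cases $\bar x_{k+1}$ has conditional law $\nu_{\bar y_k}$, so $\bar x_k\sim\pi$ for every $k$.

Let $a_k\deq\bE[\norm{z_k-\bar x_k}^2;E_k]$. Multiply \eqref{eq:conditioned} by $e^{-r}$ and use $re^{-r}\le1-e^{-r}$:
\[
a_{k+1}\le\frac{a_k}{1+\alpha h_j}+\bE[\norm{\zeta_k}^2;E_{k+1}]+\frac3\alpha\,\bP(E_k\setminus E_{k+1})\,.
\]
The middle terms sum to at most $B_j$, by the definition of $E_{k+1}$. The last terms sum to at most $3/\alpha$. Also $(1+\alpha h_j)^{-K_j}a_0\le(\eps^2/j^2)\,d/\alpha=B_j$. Therefore $a_{K_j}\le2B_j+3/\alpha$.

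\paragraph{Selecting the run}
Construct these couplings independently for all $j$, with final points $(z^{(j)},\bar x^{(j)})$. The event $\{J\ge j\}$ is independent of run $j$, so
\[
\alpha\,\bE\norm{z^{(J)}-\bar x^{(J)}}^2\le\sum_{j\ge1}\bP(J\ge j)\,(2\alpha B_j+3)\le4\eps^2d+3\,\bE J\,.
\]
For the same reason, every measurable set $F$ satisfies
\[
\bP(\bar x^{(J)}\in F)\le\sum_{j\ge1}\bP(J\ge j)\,\pi(F)=\pi(F)\,\bE J\,.
\]
By Talagrand's inequality, $\alpha W_2^2(\law(\bar x^{(J)}),\pi)\le2\log\bE J$. The triangle inequality now gives $\alpha W_2^2(\hat\pi,\pi)\le8\eps^2d+10\,\bE J$. Together with \eqref{eq:EJ}, this proves Theorem~\ref{thm:adaptive}. \qed

\section{Conclusion}

In high dimension, composite log-concave sampling with smooth $f$ requires $\kappa/\eps$ RGO calls, up to one factor of $\log(1/\eps)$. A proximal gradient step followed by Tseng's correction attains this rate. Hence no algorithm in this model has a dimension-free guarantee $\kappa^a\eps^{-a'}$ with $a<1$ or $a'<1$. In contrast with optimization, the non-smooth term changes the complexity of the problem.

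\paragraph{Limitations}
The bounds match only when $d/\log d\gtrsim N_\star/\eps^2$. At high accuracy, the Metropolized sampler of \cite{LC26} is faster than ours, and our results do not settle its optimality. The lower bound concerns access to $g$ through RGO samples, as in the main theorem of \cite{LC26}. It does not cover algorithms that also receive exact values, subgradients or proximal points of $g$. It also counts only RGO calls, so the number of gradients of $f$ could be smaller. Finally, our upper bound uses convexity and does not extend as written to targets that only satisfy a functional inequality.

\end{document}
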